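# Exact Threshold and Efficient Decoding for Group Testing with Prior Statistics Known Only to the Decoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Group Testing (GT) with a Markov prior when the ordering of the items along the trellis is known to the decoder but not to the test designer. For sparse priors of any finite memory, we determine the sharp threshold for exact recovery over all such non-adaptive designs. It is always strictly above the entropy bound. In the Gilbert–Elliott model with mean burst length $b$, the threshold is set by the isolated defectives, and we attain it with a decoder that uses $O(N\log^2N)$ operations on $N$ items. With $K=N^{o(1)}$ defectives it is about $eK\ln N/(2\ln b)$ for large $b$. Thus a prior that divides the entropy by $b$ divides the number of tests only by $\Theta(\log b)$. In this regime, adaptive testing gains at most a further factor $e$.

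## I. Introduction

In GT, a small set of defective items is identified from tests on pools, each of which reports whether the pool contains a defective [1], [2]. In the non-adaptive version, all pools are chosen before any outcome is seen. If $K\approx N^\theta$ defectives are placed uniformly among $N$ items, the optimal number of non-adaptive tests is $\max\{\theta/\ln^22,(1-\theta)/\ln2\}K\ln N$ to first order, and it is attained in polynomial time [3].

Defectives often occur in clusters, and this can be exploited in the pooling or in the decoding [7]–[9]. Portnoy, Solomon and Cohen [4] describe the dependence by a Markov chain along an ordering that comes from latent structure, such as proximity. They deliberately keep a standard random testing matrix and use the prior only in a list Viterbi decoder. They also give a sufficient condition for Maximum A Posteriori (MAP) decoding with bounded $K$. Their architecture is attractive because the pools can be formed before the structure is known. It raises the following question.

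> *How much of the benefit of a trellis prior remains when only the decoder knows the ordering?*

The closest results leave this open. For the Gilbert–Elliott model with mean burst length $b$ and $K=\Theta(\log N)$, Ravi and Shomorony [5] achieve $K\ln N/(b\ln^22)$ tests by pooling consecutive items, which requires the ordering. Lau, Scarlett and Sun [6] give sufficient conditions for approximate recovery with structured priors and Bernoulli matrices. They show that the decoder alone gains the full factor $b$ when all clusters have size exactly $b$. Their converse is a counting bound, which does not depend on what the designer knows.

In this work, we answer the question exactly for sparse Markov priors. Our converse covers every design that does not know the ordering, and we match it for every memory length. For the Gilbert–Elliott model we also match it with an efficient algorithm. There the factor $b$ shrinks to $\Theta(\log b)$, even for an adaptive tester.

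Section II gives the model, and Section III the algorithm and the results. Section IV proves the bounds, Section V evaluates them, and Section VI concludes. The algorithm is analyzed in the appendices.

## II. Problem Formulation

Let $U_1,\dots,U_N$ be a binary Markov chain of fixed order $\tau\ge1$, started from the all-zero state. After $\tau$ zeros, the next symbol is $1$ with probability $q=q_N$. All other transition probabilities are constants in $(0,1)$.

A *burst* of a set of positions is a maximal subset whose successive elements are at most $\tau$ apart. Let $p_m$ be the probability that a burst of the chain has $m$ elements. Every $p_m$ is positive, and the tail is geometric. Put

$$
b=\sum_m mp_m,\qquad K=Nqb,\qquad r_m=\frac1b\sum_{j\le m}p_j,\qquad f_m=\frac1b\sum_{j\le m}jp_j .
$$

There are about $K$ defectives. About $f_mK$ of them lie in the roughly $r_mK$ bursts of size at most $m$. Note that $r_1=f_1$. We assume

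$$
K\to\infty,\qquad \ln K/\ln N\to\theta\in[0,1),
$$

and write $\Lambda=K\ln N$. The *Gilbert–Elliott model* is the case $\tau=1$. If its exit probability is $s$, then $p_m=s(1-s)^{m-1}$, $b=1/s$ and $f_1=b^{-2}$.

The *ordering* $\sigma$ is a uniformly random bijection from positions to items, independent of $U$. The defective set is $\mathcal K=\sigma(\{i:U_i=1\})$. We write $\mathcal K_{\le m}$ and $\mathcal K_{>m}$ for the defectives in bursts of size at most $m$ and more than $m$. The members of $\mathcal K_{\le1}$ are *isolated*.

A design is *blind* if its $T$ pools are chosen independently of $(\sigma,U)$. It may depend on all the transition probabilities. The decoder sees the pools, the noiseless outcomes and $\sigma$. Its error probability is $P_e=\Pr(\hat{\mathcal K}\ne\mathcal K)$.

A random matrix with exchangeable columns performs equally for all orderings. Our converse therefore applies to the Bernoulli and near-constant column weight matrices used in [4], for each fixed ordering and any list size.

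Logarithms are natural, $h$ is the binary entropy function, and "w.h.p." means with probability $1-o(1)$. We write $o_\eta(1)$ for a quantity that vanishes when $N\to\infty$ and then $\eta\to0$.

## III. Main Results

For $\nu>0$ and $0<f\le1$, define

$$
I(\nu,f)=e^{-\nu(1-f)}h(e^{-\nu f}),\qquad
J(\nu,f)=\frac{\partial I}{\partial f}=\nu e^{-\nu(1-f)}\ln\frac1{1-e^{-\nu f}} .
$$

Consider a test that contains $\nu$ defectives on average. Then $I(\nu,f)$ is the information it carries about a fraction $f$ of the defectives when the others are known [6], [10].

### A. Pool-Testing Algorithm

#### 1) Testing Matrix and Pooling

We use a spatially coupled design in the spirit of [3]. Its parameters are constants $\nu,c>0$ and constant integers $n\ge w\ge1$. Put

$$
d=\lceil c\nu\ln N/w\rceil,\qquad \Delta=wd,\qquad B=\lceil wK/(n\nu)\rceil .
$$

There are $n+w-1$ *groups*, each consisting of $d$ *layers* of $B$ tests. Every item draws a uniform *class* $i\in\{1,\dots,n\}$. It then joins one uniform test in each layer of groups $i,\dots,i+w-1$. All choices are independent. The design is blind, each item is in $\Delta$ tests, and

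$$
T=\Big(1+\frac{w-1}{n}+o(1)\Big)c\Lambda. \tag{1}
$$

#### 2) Recovery Process

The decoder identifies items with positions through $\sigma$. It finds the bursts from the longest to the shortest, and at each step it disregards the tests that are already explained.

An *$m$-chain* is a set of $m$ positions whose successive elements are at most $\tau$ apart. A *profile* is a vector $\varphi\in(0,1]^w$. Put

$$
\lambda_j=-\ln(1-e^{-\nu\varphi_j}),\qquad J_\varphi=\frac1w\sum_{j=1}^wJ(\nu,\varphi_j).
$$

Let $x$ be an item of class $i$, and give its tests in group $i+j-1$ the weight $\lambda_j$. The *score of $x$ relative to a set $A$* is the total weight of its tests that contain no member of $A$. We say that $x$ *passes* $(A,\varphi)$ if it is in no negative test and this score is at least $(cJ_\varphi-2\varepsilon)\ln N$. The constants $M,\varepsilon,\eta$ are chosen in the appendices.

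**Algorithm 1: Burst Peeling**

1. Let $A$ be the union of the $M$-chains whose items all pass $(\emptyset,(1,\dots,1))$.
2. For $m=M-1,\dots,2$, add to $A$ all $m$-chains whose items all pass $(A,(f_m,\dots,f_m))$.
3. For $i=1,\dots,n$, add to $A$ all items of class $i$ that pass $(A,(f_1/w,2f_1/w,\dots,f_1))$.
4. Repeat $\lceil\log_2K\rceil$ times: replace $A$ by the set of items $x$ that lie in at least $\eta\Delta$ positive tests containing no member of $A\setminus\{x\}$.
5. Output $A$.

Steps 3 and 4 adapt the weighted sweep and the final correction of the SPIV algorithm [3]. The preceding steps exploit the trellis.

### B. Analytical Results

Define

$$
c(\nu)=\max\Big\{\frac{\theta}{J(\nu,1)},\ (1-\theta)\sup_{m\ge1}\frac{r_m}{I(\nu,f_m)}\Big\},\qquad c^*=\min_{\nu>0}c(\nu).
$$

**Theorem 1 (Threshold).** *If $c>c^*$, some blind design with at most $c\Lambda$ tests has $P_e\to0$ under MAP decoding. If $c<c^*$, every blind design with at most $c\Lambda$ tests has $P_e\to1$ under every decoder.*

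The entropy of $U$ is $((1-\theta)/(b\ln2)+o(1))\Lambda$ bits. Blind designs never reach this bound.

**Corollary 1.** *For every prior of Section II, $c^*>(1-\theta)/(b\ln2)$.*

**Theorem 2 (Algorithm).** *Suppose that $c$ exceeds*

$$
c_{\rm alg}(\nu)=\max\Big\{\frac{\theta}{J(\nu,1)},\ \frac{(1-\theta)f_1}{I(\nu,f_1)},\ \sup_{m\ge2}\frac{1-\theta}{mJ(\nu,f_m)}\Big\}.
$$

*For all sufficiently large constants $w$ and all constants $n\ge w$, Algorithm 1 has $P_e\to0$ and uses $O(N\log^2N)$ operations.*

**Theorem 3 (Gilbert–Elliott model).** *In the Gilbert–Elliott model,*

$$
c^*=\min_{0<\nu\le1}\max\Big\{\frac{\theta}{J(\nu,1)},\ \frac{(1-\theta)\,b^{-2}}{I(\nu,b^{-2})}\Big\}. \tag{2}
$$

*For every $b>1$, $\theta\in[0,1)$ and $c>c^*$, Algorithm 1 with suitable parameters has $P_e\to0$ using at most $c\Lambda$ tests. If $\theta=0$ and $b\ge2$, then*

$$
\frac{e(1-b^{-2})}{2\ln b+2}\le c^*\le\frac{e}{2\ln b+1}. \tag{3}
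$$

A *blind adaptive* tester chooses each pool from the earlier outcomes, still without seeing $\sigma$.

**Theorem 4 (Adaptive testing).** *Fix $0<\varepsilon<1$. If a blind adaptive tester uses at most $(1-\varepsilon)(1-\theta)\Lambda/\ln(e/f_1)$ tests, then $\liminf P_e\ge\varepsilon/(1+\varepsilon)$.*

In the Gilbert–Elliott model, $\ln(e/f_1)=2\ln b+1$. By (3), adaptivity then saves at most a factor $e$ when $\theta=0$ and $b\ge2$.

### C. Discussion

The logarithm in (3) has a simple source. A blind designer scatters each burst over different pools, so a useful pool can contain only $O(N/K)$ items. The isolated defectives are a fraction $f=b^{-2}$ of all defectives. Even with all other defectives known, a test gives at most about $f\ln(1/f)/e$ nats about them. Their entropy is about $fK\ln(N/K)$, so the factor $f$ cancels and only $\ln(1/f)=2\ln b$ is gained. This obstruction is absent from the equal-size cluster model of [6].

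As $b\downarrow1$, formula (2) reduces to the threshold of [3]. For fixed $\theta>0$ and large $b$, it equals $\theta/\ln^22$, and longer bursts give no further saving.

## IV. Analytical Bounds for Blind Designs

### A. Definitions and Preliminary Lemmas

Let $k_m(S)$ be the number of bursts of size $m$ in $S$. W.h.p. the chain makes $(1+o(1))Nq$ excursions from the all-zero state, and the excursions are i.i.d. By the law of large numbers, there is a sequence $\varepsilon_N\to0$ such that the support $S$ of $U$ satisfies w.h.p.

$$
\sum_m m\,\big|k_m(S)-Kp_m/b\big|\le\varepsilon_NK .
$$

Call such sets *typical*. They have $(1+o(1))K$ elements. Each burst contributes a factor $q$ to the prior probability, so every typical $S$ has

$$
P(S)\le\exp\big(-((1-\theta)/b-o(1))\Lambda\big). \tag{4}
$$

**Lemma 1.** *Uniformly over sets $C$ and $0\le\rho\le2$, at most $\exp(((1-\theta)\rho+o(1))\Lambda)$ sets $S\supseteq C$ have at most $2K$ elements and at most $\rho K$ bursts disjoint from $C$.*

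*Proof.* List $S$ in increasing order. For each element, record whether it is in $C$. Record also either that it starts a burst or its distance from the preceding element. There are $e^{O(K)}$ possible records. A record determines the bursts that meet $C$. The other bursts are then determined by their first positions, for which there are at most $\sum_{j\le\rho K}\binom Nj\le(N/K)^{\rho K}e^K$ choices. ∎

**Lemma 2.** *(a) The function $f\mapsto I(\nu,f)$ is increasing and concave, and vanishes at $0$.*

*(b) For fixed $f$, both $I(\nu,f)$ and $J(\nu,1)$ extend to continuous concave functions of $y=e^{-\nu}\in[0,1]$ that vanish at both ends. Both are nonincreasing in $\nu$ for $\nu\ge1$.*

*Proof.* We have $I(\nu,f)=e^{-\nu}G(\nu f)$, where

$$
G(x)=x-(e^x-1)\ln(1-e^{-x}),\qquad G'(x)=-e^x\ln(1-e^{-x})=\sum_{j\ge1}\frac{e^{-(j-1)x}}{j}.
$$

Since $G(0^+)=0$ and $G'$ is positive and decreasing, (a) follows.

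The function $H(a,y)=a\,h(y/a)$ is jointly concave on $0\le y\le a$ and nondecreasing in $a$. Hence $I=H(y^{1-f},y)$ is concave in $y$. Next, $J(\nu,1)=\ln y\,\ln(1-y)$ has second derivative

$$
\frac{-\ln(1-y)}{y^2}+\frac{-\ln y}{(1-y)^2}-\frac2{y(1-y)}\le0,
$$

because $-\ln z\le(1-z)/z$. By symmetry its maximum is at $\nu=\ln2$. Finally, $\partial I/\partial\nu=fJ/\nu-I$, and $fJ\le I$ by (a). The boundary values are immediate. ∎

The function $c(\nu)$ is lower semicontinuous, diverges at $0$, and is nondecreasing for $\nu\ge1$. Its minimum is therefore attained in $(0,1]$.

*Proof of Corollary 1.* Otherwise some $\nu$ satisfies $I(\nu,f_m)\ge br_m\ln2$ for all $m$. Letting $m\to\infty$ forces $\nu=\ln2$. Concavity and $J(\ln2,1)=\ln^22$ then give

$$
b\,(1/b-r_m)\ln2\ \ge\ \ln2-I(\nu,f_m)\ \ge\ (1-f_m)\ln^22\ \ge\ (m+1)(1/b-r_m)\ln^22 .
$$

Since $r_m<1/b$, this fails for large $m$. ∎

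### B. Converse Bound

We prove the second half of Theorem 1. Revealing part of the defective set is a standard device [10], [11]. Here the revealed part is selected by burst size. The pruning and the use of disguised items follow [3], [12], but we must also keep track of the pool sizes.

Let $c<c^*$. We may assume that the design is deterministic and the decoder is MAP. Adding empty tests, we may take $T=\lfloor c\Lambda\rfloor$.

Put $\kappa=\ln K$. Call a test *large* if it has more than $\kappa^2N/K$ items. Call an item *heavy* if it lies in more than $D=\kappa^3T/K$ tests that are not large, and *light* otherwise. By double counting, at most $N/\kappa$ items are heavy. Let $R_t$ be the set of light items of test $t$, with $R_t=\emptyset$ if $t$ is large. Put $\nu_t=|R_t|K/N\le\kappa^2$.

It suffices to argue along subsequences on which $T^{-1}\sum_te^{-\nu_t}\to e^{-\nu}$ for some $\nu\in[0,\infty]$. By Lemma 2(b) and Jensen's inequality,

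$$
\sum_tI(\nu_t,f)\le T(I(\nu,f)+o(1)),\qquad \sum_tJ(\nu_t,1)\le T(J(\nu,1)+o(1)). \tag{5}
$$

Since $c<c^*$, one of the following two cases holds.

**Case 1: $cI(\nu,f_m)<(1-\theta)r_m$ for some $m$.** Fix a small $\eta>0$ and condition on a typical $U$. Let $\mathcal T$ be the set of tests $t$ for which $R_t$ misses $\mathcal K_{>m}$. Let $V_t$ indicate that $R_t$ meets $\mathcal K_{\le m}$. Define

$$
Q_t(0)=\eta+(1-2\eta)e^{-\nu_tf_m},\qquad Q_t(1)=1-Q_t(0),\qquad W=-\sum_{t\in\mathcal T}\ln Q_t(V_t).
$$

By blindness, $\mathcal K_{\le m}$ and $\mathcal K_{>m}$ are uniformly random disjoint sets of given sizes. Hence, uniformly in $t$,

$$
\Pr(t\in\mathcal T)=e^{-\nu_t(1-f_m)}+o(1),\qquad \Pr(t\in\mathcal T,\,V_t=0)=e^{-\nu_t}+o(1).
$$

Test $t$ thus contributes at most $I(\nu_t,f_m)-\ln(1-2\eta)+o(1)$ to $\mathbb EW$.

Reveal the items at the defective positions one at a time. Transposing two items changes $W$ by at most $2D\ln(1/\eta)$, which therefore bounds the increments of the Doob martingale. So $\operatorname{Var}W=O(KD^2)=O(T^2\kappa^6/K)=o(T^2)$. By (5), w.h.p.

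$$
W\le T(I(\nu,f_m)+4\eta).
$$

The expected number of heavy defectives is $O(K/\kappa)$. A large test misses $\mathcal K_{>m}$ with probability $e^{-\Omega(\kappa^2)}$. Thus w.h.p. at most $\eta K$ defectives are heavy, and at most $\eta T$ large tests miss $\mathcal K_{>m}$. Let $\mathcal G$ be the event that $U$ is typical and these three bounds hold.

Now fix $\sigma$ instead. The outcome vector is determined by the following data, which we count on $\mathcal G$.

- The set $\mathcal K_{>m}$. By Lemma 1, it has at most $\exp(((1-\theta)(1/b-r_m)+o(1))\Lambda)$ values.
- The set of heavy defectives. It has at most $(N+1)^{\eta K}$ values.
- The outcomes of the large tests that miss $\mathcal K_{>m}$. They have at most $2^{\eta T}$ values.
- The string $(V_t)_{t\in\mathcal T}$. Since $e^{-W}$ sums to $1$ over all strings, it has at most $\exp(T(I(\nu,f_m)+4\eta))$ values.

Each outcome vector is decoded to one set. By (4), the probability that $\mathcal G$ holds and the decoder is correct is at most

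$$
\exp\big((cI(\nu,f_m)-(1-\theta)r_m+O(\eta))\Lambda\big),
$$

which tends to zero for small $\eta$.

**Case 2: $cJ(\nu,1)<\theta$.** Now $\theta>0$, so $\kappa=\Theta(\ln N)$ and $D=O(\kappa^4)$. Call a defective *disguised* if each of its tests contains another defective.

Deleting a disguised isolated defective leaves the outcomes unchanged. It multiplies the prior probability by at least $(1-q)^{\tau+1}/q>1$. So MAP fails whenever such a defective exists. Given a typical $U$ and the set $\mathcal K$, the isolated defectives are a uniformly random subset of $\mathcal K$ of relative size $f_1+o(1)$. It therefore suffices to show that the number of disguised defectives tends to infinity in probability.

By a union bound, w.h.p. every large test has at least two defectives. For a set $S$, let $Z(S)$ count the light $x\in S$ such that every $R_t$ containing $x$ contains another member of $S$. This function is increasing in $S$. W.h.p., under a suitable coupling, $\mathcal K$ contains a set $S$ that includes each item independently with probability $(1-\eta)K/N$. We show that $Z(S)\to\infty$ in probability.

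Generate $S$ in two steps. With $\mu=\kappa^6$, put each item in a set $\mathcal P$ with probability $\mu K/N$. Then retain each member of $\mathcal P$ with probability $\pi=(1-\eta)/\mu$. By Bernstein's inequality, w.h.p. the numbers $a_t=|R_t\cap\mathcal P|$ all satisfy $|a_t-\mu\nu_t|\le\mu/\kappa$, and $\mathcal P$ has $(1+o(1))\mu K$ light items. Condition on such a $\mathcal P$.

At most $T=o(\mu K)$ items are alone in some $R_t\cap\mathcal P$. Let $\mathcal P'$ consist of the other light items of $\mathcal P$. By Harris's inequality, $x\in\mathcal P'$ is counted by $Z(S)$ with probability at least $\pi e^{-g_x}$, where

$$
g_x=-\sum_{t:\,x\in R_t}\ln\big(1-e^{-\pi(a_t-1)}\big).
$$

Moreover,

$$
\pi\sum_{x\in\mathcal P'}g_x\le\sum_{t:\,a_t\ge2}\frac{a_t}{a_t-1}J(\pi(a_t-1),1)\le T\big(J(\nu,1)+o_\eta(1)\big).
$$

For the last step, the terms with $a_t\le\sqrt\mu$ are $o(1)$. For the other terms, use the boundedness and uniform continuity of $J(\cdot,1)$, and then (5).

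For small $\eta$, the average of $g_x$ over $\mathcal P'$ is therefore at most $(\theta-\varepsilon)\ln N$, for some $\varepsilon>0$. By Jensen's inequality, the number $Z'$ of counted items in $\mathcal P'$ has mean at least $N^{\varepsilon-o(1)}$.

Each indicator in $Z'$ depends on $\kappa^{O(1)}$ retention choices, and each choice affects $\kappa^{O(1)}$ indicators. Thus $\operatorname{Var}Z'\le\kappa^{O(1)}\mathbb EZ'$. Chebyshev's inequality finishes the proof. ∎

### C. Adaptive Converse Bound

*Proof of Theorem 4.* We may assume that the tester and decoder are deterministic and that exactly $T$ tests are made. The transcript is then a function of $\mathcal K$. Let $\mathcal Z$ be the set of indices of the positive tests whose defectives are all isolated.

Given a typical $U$ and the set $\mathcal K$, any particular defective is isolated with probability $f_1+o(1)$. So $\mathbb E[|\mathcal Z|\mid U]\le(f_1+o(1))T$. By Markov's inequality, the event that $U$ is typical and $|\mathcal Z|\le z:=(1+\varepsilon)f_1T$ has probability at least $\varepsilon/(1+\varepsilon)-o(1)$.

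For fixed $\sigma$, the pair $(\mathcal K_{>1},\mathcal Z)$ determines the transcript, by induction on the tests. The number of sets $\mathcal Z$ of size at most $z$ is at most

$$
f_1^{-z}(1+f_1)^T\le(e/f_1)^z\le\exp\big((1-\varepsilon^2)(1-\theta)f_1\Lambda\big).
$$

By Lemma 1, (4) and $r_1=f_1$, the probability that the above event holds and the decoder is correct is at most $\exp(-(\varepsilon^2(1-\theta)f_1-o(1))\Lambda)=o(1)$. ∎

### D. Sufficiency MAP Bound

We prove the first half of Theorem 1. The union bound over overlaps parallels [6, Theorem II.1]. We use a constant column weight design, as in [3], [13], in order to reach exact recovery. The following lemma is proved in Appendix A.

**Lemma 3.** *In the design of Section III-A, suppose that $cJ(\nu,1)>\theta$. There are constants $\eta,\delta>0$ such that w.h.p. Step 4 of Algorithm 1 turns every set $A$ with $|A\triangle\mathcal K|\le\delta K$ into $\mathcal K$.*

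Take $n=w=1$ and $c>c(\nu)$. Consider the decoder that picks any typical set consistent with the outcomes and applies Step 4. MAP decoding does at least as well.

Fix $\sigma$ and a typical $U$. For $C\subseteq\mathcal K$, put $a=1-|C|/|\mathcal K|$. By Lemma 3, it suffices to exclude consistent typical sets $S$ for which $C=S\cap\mathcal K$ has $a\ge\delta/3$.

*Number of competitors.* The bursts of $S$ that miss $C$ have total size at most $(a+o(1))K$. For all $j,m\ge1$ we have $1\le j/m+(1-j/m)^+$. Sum this over those bursts, with $j$ the burst size. By typicality, their number is at most $(\rho(a)+o(1))K$, where

$$
\rho(a)=\inf_{m\ge1}\Big\{r_{m-1}+\frac{a-f_{m-1}}m\Big\},\qquad r_0=f_0=0 .
$$

This is the piecewise linear function through the points $(f_m,r_m)$. By Lemma 2(a), $(1-\theta)\rho(a)\le c(\nu)I(\nu,a)$ on $[0,1]$. By Lemma 1, each $C$ has at most $\exp((c(\nu)I(\nu,a)+o(1))\Lambda)$ competitors.

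*Probability of consistency.* In a given layer, let $F$ be the number of tests missing $C$, and let $F_0$ be the number of negative tests. Fix a small $\xi>0$. Call the layer *regular for $C$* if

$$
|F-Be^{-\nu(1-a)}|\le\xi B\quad\text{and}\quad|F_0-Be^{-\nu}|\le\xi B .
$$

By McDiarmid's inequality, a layer is irregular with probability $e^{-\Omega(K)}$. The layers are independent, so more than $\xi\Delta$ of them are irregular with probability $e^{-\Omega(K\Delta)}$. W.h.p. this happens for none of the at most $4^K$ sets $C$.

Condition on the columns of the defectives. Among the $F$ tests missing $C$, those that also miss $S\setminus C$ form a random subset with a permutation-invariant law. This subset equals the set of negative tests with probability at most $1/\binom F{F_0}$. In a regular layer,

$$
\ln\binom F{F_0}\ge F\,h(F_0/F)-\ln(F+1)\ge B\big(I(\nu,a)-o_\xi(1)\big),
$$

uniformly in $a$. So $S$ is consistent with probability at most $\exp(-(cI(\nu,a)-o_\xi(1))\Lambda)$.

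The union bound over $C$ and $S$ is at most

$$
4^K\exp\big(-((c-c(\nu))I(\nu,\delta/3)-o_\xi(1))\Lambda\big),
$$

which tends to zero for small $\xi$. Together with (1), this proves Theorem 1. ∎

### E. Gilbert–Elliott Calculations

The next lemma shows that whenever there are enough tests for the isolated defectives, all longer bursts can be peeled.

**Lemma 4.** *In the Gilbert–Elliott model, $mJ(\nu,f_m)\ge I(\nu,f_1)/f_1$ for all $m\ge2$ and $0<\nu\le1$.*

*Proof.* With $u=e^{-\nu f}$, direct substitution gives

$$
\frac{I(\nu,f)}{fJ(\nu,f)}=\frac{1-u}{-\ln u}+\frac{u}{-\ln(1-u)}=\int_0^1\big(u^t+(1-u)^t\big)\,dt\le\int_0^12^{1-t}\,dt=\frac1{\ln2}.
$$

If $\nu f\le e^{-3}$, then $-\ln(1-u)\ge3$, and the same ratio is at most $4/3$.

Suppose that $fJ/I\ge\gamma$ on $[f_1,f_m]$. Integrating gives $I(\nu,f_m)\ge(f_m/f_1)^\gamma I(\nu,f_1)$, and hence

$$
mJ(\nu,f_m)\ \ge\ m\gamma\,(f_m/f_1)^{\gamma-1}\cdot\frac{I(\nu,f_1)}{f_1}.
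$$

We check that the prefactor exceeds $1$, using $f_m/f_1=\sum_{j\le m}j(1-s)^{j-1}$.

- If $m\ge3$, take $\gamma=\ln2$ and use $f_m/f_1\le m^2$. The prefactor is at least $3^{2\ln2-1}\ln2>1.05$.
- If $m=2$ and $s\ge1/8$, take $\gamma=\ln2$ and use $f_2/f_1=3-2s\le11/4$. The prefactor is at least $2\ln2\,(11/4)^{\ln2-1}>1.01$.
- If $m=2$ and $s<1/8$, then $\nu f_2\le3/64<e^{-3}$, so take $\gamma=3/4$. The prefactor is at least $\tfrac32\cdot3^{-1/4}>1.13$. ∎

*Proof of Theorem 3.* By Lemma 4, for $\nu\le1$ the maximum in (2) equals $c_{\rm alg}(\nu)$. It is at most $c(\nu)$, because $r_1=f_1$. So $\min_{\nu\le1}c_{\rm alg}(\nu)\le c^*$.

By Theorem 2 and (1) with $n\gg w$, Algorithm 1 achieves every constant above this minimum. The converse in Theorem 1 then forces equality. This proves (2) and the claim about the algorithm.

For (3), put $f=b^{-2}$. Since $G(f)\ge f(1+\ln(1/f))$, the choice $\nu=1$ gives the upper bound. For the lower bound, let $y=e^{-\nu}$ and

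$$
v=e^{-\nu(1-f)}-y\ \le\ \nu fe^{-\nu(1-f)}\ \le\ \frac f{e(1-f)}<1 .
$$

The function $v\ln(e/v)$ increases on $(0,1]$, so

$$
I(\nu,f)=v\ln\frac{y+v}v+y\ln\Big(1+\frac vy\Big)\le v\ln\frac ev\le\frac{f\,(2+\ln(1/f))}{e(1-f)} .
$$

Substituting in (2) gives the lower bound. ∎

## V. Numerical Evaluation

The table gives the coefficient of $K\ln N$ in the Gilbert–Elliott model with $K=\Theta(\log N)$, the regime of [5]. The entries are rounded evaluations of the asymptotic formulas, not simulations. Without correlation, the coefficient is $1/\ln2\approx1.443$.

| $b$ | Entropy bound | Ordering known to the designer, achieved in [5] | Blind adaptive, lower bound (Theorem 4) | Blind non-adaptive, exact (Theorem 3) |
|---|---|---|---|---|
| 2 | 0.721 | 1.041 | 0.419 | 0.959 |
| 10 | 0.144 | 0.208 | 0.178 | 0.475 |
| 100 | 0.0144 | 0.0208 | 0.098 | 0.265 |
| 1000 | 0.0014 | 0.0021 | 0.067 | 0.183 |

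At $b=100$, the prior divides the entropy by $100$, but the best blind design divides the number of tests by only about $5.4$.

## VI. Conclusions and Future Work

We determined the number of non-adaptive tests needed when the ordering behind a sparse trellis prior is known only to the decoder. In the Gilbert–Elliott model the optimum is attained in nearly linear time. When $K=\Theta(\log N)$, comparison with [5] shows that withholding the ordering from the designer multiplies the number of tests by $\Theta(b/\log b)$.

Two questions remain. For priors of higher order, we do not know whether $c^*$ is always attainable in polynomial time. For blind adaptive testing, the exact constant is open.

## Appendix A. Proof of Lemma 3

In both appendices, we condition on $\sigma$, on a typical $U$, and on the classes. W.h.p. every class contains $(1+o(1))K/n$ defectives, of which $(f_m+o(1))K/n$ are in $\mathcal K_{\le m}$, for each of the finitely many $m$ used. We assume this. The layers are then independent.

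We use an expansion argument, as in [3]. For a set $Z$ of items, let $\Gamma_\eta(Z)$ be the set of items $x$ with at least $\eta\Delta$ tests that meet $Z\setminus\{x\}$.

**Lemma 5.** *For every $\eta>0$ there is $\delta\in(0,1)$ such that w.h.p. $|\Gamma_\eta(Z)|\le|Z|/2$ for all $Z$ with $|Z|\le\delta K$.*

*Proof.* Suppose that this fails for a set of size $z\ge1$. Let $V$ be the union of $Z$ with $\lfloor z/2\rfloor+1$ members of $\Gamma_\eta(Z)$, so that $|V|\le2z$.

Reveal the at most $2z\Delta$ test choices of $V$ in a fixed order. Call a choice a *repeat* if its test was chosen earlier. A test with $j\ge2$ members of $V$ gives $j-1\ge j/2$ repeats, so there are at least $z\eta\Delta/4$ repeats.

For a fixed $V$, each choice is a repeat with conditional probability at most $2z/B\le2\delta\nu n$. There are at most $N^{2z}$ sets $V$. The failure probability is therefore at most

$$
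\sum_{z\ge1}\Big(N^2\,4^{\Delta}\,(2\delta\nu n)^{\eta\Delta/4}\Big)^z .
$$

Since $\Delta=\Theta(\ln N)$, this is $o(1)$ for a small constant $\delta$. ∎

*Proof of Lemma 3.* Call a test of a defective *private* if it contains no other defective. The tests of a given defective are private independently, each with probability at least $e^{-\nu}-o(1)$. For $\eta<1/4$, fewer than $2\eta\Delta$ are private with probability at most

$$
e^{\Delta h(2\eta)}\big(1-e^{-\nu}+o(1)\big)^{(1-2\eta)\Delta}=N^{-cJ(\nu,1)+o_\eta(1)} .
$$

Since $cJ(\nu,1)>\theta$, we can fix $\eta$ so that w.h.p. every defective has at least $2\eta\Delta$ private tests. Take $\delta$ from Lemma 5.

Consider one round of Step 4, with $Z=A\triangle\mathcal K$. An accepted non-defective has at least $\eta\Delta$ tests that meet $\mathcal K\setminus A$. A rejected defective has at least $\eta\Delta$ private tests that meet $A\setminus\mathcal K$. So the new error set lies in $\Gamma_\eta(Z)$. The number of errors at least halves in each round, and is zero after $\lceil\log_2K\rceil$ rounds. ∎

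## Appendix B. Proof of Theorem 2

*Constants.* For the profile of Step 3, $J_\varphi$ is a Riemann sum of the monotone function $J(\nu,\cdot)$. It tends to $I(\nu,f_1)/f_1$ as $w\to\infty$, so $cJ_\varphi>1-\theta$ for large $w$. Choose $M\ge2$ with $cMJ(\nu,1)>1-\theta$.

Steps 1–3 consist of a constant number of updates. Each has a profile $\varphi$ and a chain length $m$. In Step 3, the chains are the single items of the current class. We can choose $\varepsilon>0$ such that every update satisfies

$$
m(cJ_\varphi-4\varepsilon)>1-\theta. \tag{6}
$$

*Ideal sets.* Associate with each update a set $A^\circ$:

- $A^\circ=\emptyset$ in Step 1;
- $A^\circ=\mathcal K_{>m}$ in Step 2;
- in Step 3, $A^\circ$ is $\mathcal K_{>1}$ together with the isolated defectives of classes below $i$.

Adding to $A^\circ$ the chains contained in $\mathcal K\setminus A^\circ$ gives the next ideal set, and after the last update it gives $\mathcal K$. These sets do not depend on the test choices. We prove by induction that w.h.p. $|A\triangle A^\circ|=o(K)$ throughout.

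Consider an item of class $i$ examined in an update, and a layer of group $i+j-1$. Let $\alpha B$ and $\beta B$ be the numbers of members of $A^\circ$ and of $\mathcal K\setminus A^\circ$ that use this layer. Then

$$
\alpha\le\nu(1-\varphi_j)+o(1),\qquad\beta\le\nu\varphi_j+o(1). \tag{7}
$$

In Steps 1 and 2, this holds because at most $w$ classes use the layer. In Step 3, note in addition that at most $j$ of these classes are $\ge i$ and at most $w-j$ are $<i$.

*Defectives.* Call the score relative to $A^\circ$ the *ideal score*. For $x\in\mathcal K\setminus A^\circ$, it is a sum of $\Delta$ independent bounded terms. By (7), its mean is at least

$$
d\sum_j\lambda_je^{-\nu(1-\varphi_j)}-o(\Delta)=(cJ_\varphi-o(1))\ln N .
$$

By Chebyshev's and Markov's inequalities, w.h.p. all but $o(K)$ of the examined members of $\mathcal K\setminus A^\circ$ have ideal score at least $(cJ_\varphi-\varepsilon)\ln N$.

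*Non-defectives.* Call an examined non-defective *suspicious* if all its tests are positive and its ideal score is at least $(cJ_\varphi-3\varepsilon)\ln N$.

For a layer of group $i+j-1$, let $L$ be the fraction of its tests that meet $A^\circ$, plus $e^{\lambda_j}$ times the fraction that are positive and miss $A^\circ$. By (7),

$$
\mathbb EL=1-e^{-\alpha}+e^{-\alpha}\frac{1-e^{-\beta}}{1-e^{-\nu\varphi_j}}+o(1)\le1+o(1).
$$

The product of $L$ over the $\Delta$ layers of class $i$ has mean at most $N^{o(1)}$. So w.h.p. it is at most $N^\varepsilon$, for every update and every examined class.

Given the columns of the defectives, this product is the expectation of $\mathbf 1\{\text{all tests positive}\}\,e^{\text{ideal score}}$ for a non-defective of class $i$. Hence the non-defectives are suspicious independently, each with conditional probability at most $N^{-(cJ_\varphi-4\varepsilon)}=o(1)$.

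There are at most $\tau^{m-1}N$ chains. By (6), w.h.p. only $o(K)$ of them consist entirely of suspicious items. Also, w.h.p. only $o(K)$ of the $O(K)$ items within distance $m\tau$ of a defective are suspicious.

*Induction step.* Suppose that $Z=A\triangle A^\circ$ has size $o(K)$. Choose a constant $\eta'>0$ with $\eta'\Delta\max_j\lambda_j\le\varepsilon\ln N$. Outside $Z\cup\Gamma_{\eta'}(Z)$, the actual and ideal scores differ by at most $\varepsilon\ln N$. This set has size $o(K)$ by Lemma 5. The lemma holds for all sets simultaneously, so the dependence of $Z$ on the design is harmless.

Call the following items *exceptional*:

- the members of $Z\cup\Gamma_{\eta'}(Z)$;
- the examined members of $\mathcal K\setminus A^\circ$ with ideal score below $(cJ_\varphi-\varepsilon)\ln N$;
- the suspicious items within distance $m\tau$ of a defective.

There are $o(K)$ exceptional items, and each lies in $O(1)$ chains. Among the examined items that are not exceptional, the members of $\mathcal K\setminus A^\circ$ pass. The members of $A^\circ$ lie in $A$, so they have score zero and fail. A non-defective passes only if it is suspicious.

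It follows that a chain with no exceptional item and at least one defective is accepted exactly when it lies in $\mathcal K\setminus A^\circ$. A chain with no exceptional item and no defective is accepted only if all its items are suspicious. The update therefore differs from the ideal one in $o(K)$ items, which completes the induction.

After Step 3 we have $|A\triangle\mathcal K|=o(K)$ w.h.p., and Lemma 3 shows that Step 4 returns $\mathcal K$. Each update and each correction round takes $O(N\Delta+T)=O(N\log N)$ operations, and there are $O(\log K)$ of them. ∎
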